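\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Inst}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}

\title{\vspace{-1cm}Worst-Case Intractability of Optimal LQG Control for Networked Systems without Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal output feedback is considered for a known, unconstrained, linear time-invariant plant with Gaussian noise and quadratic cost, where control packets can be lost and are not acknowledged. The plant dimension is part of the input and all matrices are given in binary.

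For independent losses in the control and sensor channels, approximating the optimal average cost within a polynomial factor is shown to be NP-hard for every fixed pair of rational loss probabilities in $(0,1)$. If the loss probabilities and a discount factor are part of the input, approximating the optimal discounted cost is EXPTIME-hard, which excludes polynomial-time algorithms unconditionally.

The finite-horizon problem is PSPACE-complete. This remains true for an ideal sensor channel and packets that contain enough predicted inputs to bridge every loss burst, where the maximal burst length is part of the input. In that setting, near-optimal controllers of polynomial size do not always exist unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{abstract}

\section{Introduction}
In Linear Quadratic Gaussian (LQG) control, the controller knows which inputs have acted on the plant. Its estimation error is then independent of these inputs, and the optimal control law consists of a Kalman filter and a gain obtained from a Riccati equation.

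In a networked control system (NCS), this structure survives packet losses if every control packet is acknowledged in time; see \cite{Imer,Schenato}, and \cite{Fischer} for random delays and packets containing input sequences. Without acknowledgments, i.e.\ for UDP-like protocols, the separation principle fails and the optimal control law is nonlinear in general \cite{Schenato}. The optimal estimator is a Gaussian mixture with exponentially many terms \cite{Lin}. Neither fact excludes an efficient method that comes close to the optimal cost.

One way to proceed is to restrict the controller, e.g.\ to linear control laws as in \cite{Sinopoli}. Another is to recover the missing information from the plant. In \cite{Epstein}, the input is enlarged so that the fate of a packet can be detected in the output. Signaling through an LQG loop is studied in \cite{Chen}, and actions that serve as acknowledgments in finite decision processes are studied in \cite{Planchon}.

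The starting point of this work is the stochastic Model Predictive Controller of Palmisano, Steinberger and Horn \cite{PSH}. It minimizes an expected cost over a restricted class of predictions, and it rules out delays that do not reproduce the measured states. This exact comparison requires an undisturbed plant, and disturbances are identified in \cite{PSH} as the main open issue. The underlying question is whether the best expected performance can be approached efficiently once the response of the plant is blurred by noise.

Earlier intractability results concern other models. Finite partially observed decision processes are PSPACE-hard \cite{PT87}, a discretized version of Witsenhausen's decentralized problem is NP-complete \cite{PT86}, and LQG control with sensor selection is hard to approximate \cite{Tzoumas}. In each case, discrete decisions are part of the problem statement. In the problem considered here, a single controller with perfect recall chooses unconstrained real inputs for a known linear plant with a strictly convex cost.

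\subsubsection*{Main Contribution}
The question above is answered in the negative for noisy output measurements, in the worst case over plants of arbitrary dimension. To our knowledge, these are the first complexity lower bounds for LQG control with UDP-like protocols. They cover
$(i)$ the stationary problem of \cite{Schenato} for arbitrary fixed loss probabilities in both channels,
$(ii)$ its discounted version with arbitrary loss probabilities and discount factor, where the bound needs no unproved assumption, and
$(iii)$ the finite-horizon problem, including the packet structure and network class of \cite{PSH}, where the complexity is determined exactly.
For these networks, a conditional lower bound on the size of the controller is also given, which holds regardless of the offline design effort.

The proofs use one effect: an input whose fate matters must be recognizable in the measurements, and the set of such inputs is not convex. The required estimate is Le Cam's two-point bound. Relations between distinguishable signals and graph coloring go back to zero-error information theory \cite{Wits}, and minimizing energy subject to lower bounds on the moduli of linear forms is known to be NP-hard \cite{Sidi}. Using chance as an opponent follows \cite{Pap}. The new step is to make an unconstrained time-invariant LQG loop impose such conditions by itself.

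\subsubsection*{Notation}
$\succ$ denotes definiteness, $|\cdot|$ the Euclidean norm and $1[\cdot]$ an indicator. For indices, $[i,j]$ is a set of integers. $G(t)$ is the probability that a standard Gaussian variable exceeds $t$. For $t\geq0$,
\begin{align}\label{eq_tail}
\tfrac13e^{-(t+1)^2/2}\leq G(t)\leq e^{-t^2/2}.
\end{align}

\section{Considered Feedback Loop}
The plant is the discrete-time system
\begin{align}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\in\mathbb{N}_0,
\end{align}
where $x_0\sim\mathcal N(\bar x,\Sigma)$, $w_k\sim\mathcal N(0,W)$ and $v_k\sim\mathcal N(0,V)$ are mutually independent and independent of the networks.

\subsection{Network Model}
Two standard models are considered. In both, $p\in(0,1)$ is the loss probability of control packets, $q=1-p$, and $\tilde u_k$ is the packet sent at time step $k$.

\subsubsection{Network (B): Bernoulli Losses}
As in \cite{Schenato}, $u_k=\nu_k\tilde u_k$, and $y_k$ reaches the controller if and only if $\gamma_k=1$. All $\nu_k,\gamma_k\in\{0,1\}$ are independent, with $\Pb[\nu_k=0]=p$ and $\Pb[\gamma_k=0]=p_s\in(0,1)$.

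\subsubsection{Network (M): Bounded Loss Bursts}
As in \cite{PSH}, a packet contains inputs $\tilde u_k^{(0)},\dots,\tilde u_k^{(\overline d)}$, and the actuator applies
\begin{align}
u_k=\tilde u_{k-D_k}^{(D_k)},\qquad \tilde u_k=0\ \ \forall k<0.
\end{align}
The packet age $D_k$ is a homogeneous Markov process with $D_0$ uniform on $[0,\overline d]$. From $d<\overline d$, it moves to $0$ with probability $q$ and to $d+1$ with probability $p$. From $\overline d$, it moves to $0$. The sensor channel is ideal, i.e.\ $\gamma_k=1$ for all $k$.

\subsection{Information Set}
The information set is $\mathcal I_k=(\gamma_i,\gamma_iy_i)_{0\leq i\leq k}$. A controller is any sequence of Borel maps $\mathcal I_k\mapsto\tilde u_k$. In particular, it knows its earlier packets, but it is not told $\nu_k$ or $D_k$.

\section{Optimal Controller}
With $j_k=\E\{x_k^TQx_k+u_k^TRu_k\}$, the finite-horizon, discounted and average costs are
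\begin{align}
J_N=\sum_{k=0}^Nj_k,\qquad J_\beta=\sum_{k=0}^\infty\beta^kj_k,\qquad J_{\rm av}=\limsup_{N\to\infty}\frac{J_N}{N},
\end{align}
where $\beta\in(0,1)$. A star denotes the infimum over all controllers.

An \emph{instance} $\Inst$ lists the data of plant, network and cost, with $\Sigma,W,V,Q,R\succ0$. The integers $N$ and $\overline d$ are written in unary. All other data are rational and written in binary. The length of this list is $|\Inst|$. Approximating $J^*$ within a factor $\alpha$ means computing a number between $J^*$ and $\alpha J^*$.

A \emph{circuit controller} converts each measurement into a bit string by an arbitrary quantizer and computes its rational packets from these strings by a Boolean circuit.

\begin{theorem}\label{th_1}
There is a constant $c>0$ for which the following properties hold. Properties a) to d) hold even if $A$ is required to be asymptotically stable.
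\begin{enumerate}
\item[a)] For network (B) with any fixed rational $p,p_s\in(0,1)$ and $\bar x=0$, approximating $J_{\rm av}^*$ within $|\Inst|^c$ is NP-hard.
\item[b)] For network (B) with $p$, $p_s$ and $\beta$ part of the instance, approximating $J_\beta^*$ within $2^{|\Inst|^c}$ is EXPTIME-hard. Hence no polynomial-time algorithm achieves this factor.
\item[c)] Approximating $J_N^*$ within $2^{|\Inst|^c}$ is PSPACE-hard $(i)$ for network (B) with $p$ and $p_s$ part of the instance and $(ii)$ for network (M) with any fixed rational $p\in(0,1)$ and $\overline d$ part of the instance.
\item[d)] If every instance in c)$(ii)$ has a circuit controller of size polynomial in $|\Inst|$ with $J_N\leq2^{|\Inst|^c}J_N^*$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\item[e)] For both networks, $J_N^*$ can be computed with relative error $2^{-l}$ in space polynomial in $|\Inst|$ and $l$. In this sense, the problems in c) are PSPACE-complete.
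\end{enumerate}
\end{theorem}

\section{Proof for Theorem~\ref{th_1}}
Properties a) to d) are shown in this section. Property e) is shown in Appendix~\ref{app}.

\subsection{Common Building Blocks}
\subsubsection{Ideal Plants and Regularization}\label{sec_reg}
The plants are built from delay lines, i.e.\ finite chains of states whose contents move by one position per time step. A line fed by an input or by white noise stores its past values. A line that initially holds a single number presents that number at a prescribed position at exactly one prescribed time step. Outputs and costs are therefore specified below in terms of delayed signals, which defines constant matrices with nilpotent $A$. Signals with negative time index are zero.

Such an \emph{ideal plant} may have singular $\Sigma_0,W_0,Q_0,R_0$. The actual instance uses
\begin{align*}
\Sigma=\Sigma_0+\varepsilon^2I,\quad W=W_0+\varepsilon^2I,\quad Q=Q_0+\rho I,\quad R=R_0+\rho I.
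\end{align*}
The matrix $V$ is diagonal, and outputs called \emph{accurate} have noise variance $\varepsilon^2$.

In the actual loop, $x_k=x_k^0+\xi_k$. Here, $x_k^0$ is the ideal state driven by the applied inputs, and $\xi_k$ is the response to the added noise, which does not depend on the controller. Let $J^0$ be the cost formed with $x_k^0$, $u_k$, $Q_0$ and $R_0$ in the actual loop. For any prescribed $\theta>0$, the inequality $|a+b|^2\leq2|a|^2+2|b|^2$ yields
\begin{subequations}\label{eq_reg}
\begin{align}
J&\geq\tfrac12J^0-\theta&&\text{for every controller,}\\
J&\leq2J^0+\theta&&\text{for the controllers constructed below,}
\end{align}
\end{subequations}
if first $\rho$ and then $\varepsilon$ are small enough. Polynomially many bits suffice, because $\E|\xi_k|^2\leq2^{\poly}\varepsilon^2$ and the constructed controllers satisfy $\E\{|x_k^0|^2+|u_k|^2\}\leq2^{\poly}$ uniformly in $k$, $\rho$ and small $\varepsilon$. Since $\varepsilon$ is chosen last, the errors of accurate outputs and the contribution of $\xi_k$ to all outputs can also be made smaller than any previously fixed tolerance.

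\subsubsection{Indistinguishable Losses}
\begin{lemma}[Two-Point Bound]\label{le_two}
Let $Y_0,Y_1$ be Gaussian vectors with the same covariance $S\succ0$ whose means differ by $\delta$, and let $\delta^TS^{-1}\delta\leq t^2$ with $t\geq0$. For every Borel function $\phi$ and every $z\in\mathbb R$,
\begin{align*}
\E\,\phi(Y_0)^2+\E(\phi(Y_1)-z)^2\geq z^2G(t/2).
\end{align*}
\end{lemma}
\begin{proof}
Pointwise, $\phi^2+(\phi-z)^2\geq z^2/2$. The minimum of the two densities has the integral $2G\big(\tfrac12\sqrt{\delta^TS^{-1}\delta}\big)\geq2G(t/2)$.
\end{proof}

\subsubsection{Logical Tests}
Define
\begin{align*}
\mathcal Z=\{0\}\cup\{z:|z|\geq1\},\quad
\mathcal B=\{z:\tfrac1{16}\leq|z|\leq\tfrac{15}{16}\},\quad
\mathcal B'=\{z:\tfrac1{32}\leq|z|\leq\tfrac{31}{32}\}.
\end{align*}
\begin{definition}[Tests]\label{def_tests}
Let $L\geq2$. Consider real variables, some of which are paired with a real number $g$ called a coin, and clauses with at most three literals $X$ or $1-X$. The tests are the following affine functions:
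\begin{align*}
&X,\quad 2^{-l}(X-1)-1,\quad -2^{-l}X-1&&\text{for each variable $X$ and }l\in[0,L],\\
&2^lg+2X-1&&\text{for each pair $(X,g)$ and }l\in[-L,L],\\
&\tfrac12+\text{sum of the literals}&&\text{for each clause.}
\end{align*}
A coin is regular if $2^{-L}\leq|g|\leq2^{L-1}$. The rounded value of $X$ is $\bar X=1[X\geq\frac12]$.
\end{definition}
A standard Gaussian coin is irregular with probability at most $2^{-L}+4^{1-L}\leq2^{1-L}$.

\begin{lemma}[Tests]\label{le_tests}
$(a)$ If all variables are in $\{0,1\}$, all clauses hold and $X=1[g\geq0]$ for each pair, then all tests lie in $\mathcal Z$.
$(b)$ If no test lies in $\mathcal B$, all coins are regular and $|X|\leq2^{L-1}$ for all variables, then the rounded values satisfy all clauses and $\bar X=1[g\geq0]$ for each pair.
\end{lemma}
\begin{proof}
Part $(a)$ follows by insertion. For $(b)$, suppose that $t\in\{X-1,-X\}$ satisfies $t\geq\frac1{16}$. The least $l\geq0$ with $2^{-l}t\leq\frac12$ is at most $L$ and gives $2^{-l}t-1\in\mathcal B$, a contradiction. Since also $X\notin\mathcal B$, it follows that $|X-\bar X|<\frac1{16}$.

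The test of a violated clause would now lie between $\frac5{16}$ and $\frac{11}{16}$. For a regular coin, some $l\in[-L,L]$ gives $\frac14\leq2^l|g|\leq\frac12$. If $\bar X\neq1[g\geq0]$, the modulus of the corresponding test would lie between $\frac38$ and $\frac78$. Both cases are excluded.
\end{proof}

\subsection{Acknowledgment Module}
The following subsystem for network (B) presents a task that requires retransmissions. It is cheap only if the controller can tell which packets have arrived. The only evidence consists of linear forms of a probing input $z$. Since sensor losses may erase all forms but one, \emph{each} form must be large.

\begin{definition}[Module]\label{def_module}
Let $\psi_1,\dots,\psi_h$ be linear forms, $0<\tau\leq\frac14$ and $r,n_w\in\mathbb N$. Set $m=hr$, and let $\psi_{(1)},\dots,\psi_{(m)}$ list each form $r$ times. Let $n_a\geq2$ be the least integer with $(p+p_s)p^{n_a-1}\leq2p_s^m$. Let $K$ be a positive integer with $K^2\geq16\ln(m/p_s)$, and set $F=\tau/(30n_a^3p_s^m)$.

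The applied input is $u_k=(z_k,c_{k,0},\dots,c_{k,n_a-1})$; sent values carry a tilde. A standard Gaussian white noise $f_k$ is stored in a delay line. The outputs are accurate measurements of $f_k,\dots,f_{k-m+1}$ and
\begin{align*}
y_{k,i}=\psi_{(i)}(z_{k-i})+v_{k,i},\qquad v_{k,i}\sim\mathcal N(0,1),\quad i\in[1,m].
\end{align*}
At time step $k+n_am$, the cost $Fe_k^2$ is charged, where $e_k=f_k-\sum_{i=0}^{n_a-1}c_{k+im,i}$. Further states, costs and outputs may be added, provided that the added outputs do not depend on the inputs.

The parameters are admissible if $n_w\leq n_a$ and
\begin{align}\label{eq_adm}
p^{n_a-n_w}\geq30n_a^3\tau^{-4}p_s^m,\qquad \min(p,q)\geq120n_a^3n_w^3\tau^{-4}p_s^r.
\end{align}
Time step $t$ is weak if $\min_i|\psi_i(\tilde z_t)|\leq1/r$.
\end{definition}

\begin{lemma}[Admissible Parameters]\label{le_par}
$(a)$ For fixed $p,p_s$, admissible parameters with $r,n_w,K^2=O(\log(h/\tau))$ exist.
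$(b)$ If $p=p_s\leq\tau^4/(960h^3)$, then $r=2$ and $n_w=1$ are admissible.
\end{lemma}
\begin{proof}
In $(a)$, $n_a=\Theta(hr)$, and minimality of $n_a$ gives $p^{n_a-2}>p_s^m$. The first inequality in \eqref{eq_adm} thus holds for $n_w=2+\lceil\log_{1/p}(30n_a^3\tau^{-4})\rceil=O(\log(hr/\tau))$. The second inequality and $n_w\leq n_a$ hold if $r$ is a sufficiently large constant multiple of $\log(h/\tau)$. In $(b)$, $n_a=m=2h$, and \eqref{eq_adm} follows by insertion.
\end{proof}

\begin{lemma}[Cost of the Module]\label{le_module}
Let the parameters be admissible.

$(a)$ Suppose that the probing inputs are chosen from the added outputs only and that $|\psi_i(\tilde z_t)|\geq K$ always holds for all $i$ and $t$. Then the inputs $\tilde c$ can be chosen such that $F\,\E e_k^2\leq\tau$ for all $k$.

$(b)$ Every controller satisfies, for all $k\geq0$,
\begin{align}\label{eq_module}
\Pb\big[k+im\text{ is weak for all }i\in[0,n_w-1]\big]\leq2\tau+2\tau F\,\E e_k^2.
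\end{align}
\end{lemma}
\begin{proof}
$(a)$ At time step $t+m$, let $\mathcal S$ be the set of all $i\in[1,m]$ with $\gamma_{t+i}=1$. The controller decides that $\nu_t=1$ if
\begin{align*}
\sum\nolimits_{i\in\mathcal S}y_{t+i,i}/\psi_{(i)}(\tilde z_t)>|\mathcal S|/2.
\end{align*}
Given $\mathcal S$, $\nu_t$ and the past up to the choice of $\tilde u_t$, this sum is Gaussian with mean $\nu_t|\mathcal S|$. For small $\varepsilon$, its variance is at most $2|\mathcal S|/K^2$. By \eqref{eq_tail}, the decision is wrong with probability at most $e^{-|\mathcal S|K^2/16}$. Averaging over $\mathcal S$ bounds the error probability given the past by
\begin{align}\label{eq_dec}
\big(p_s+e^{-K^2/16}\big)^m\leq p_s^m(1+1/m)^m\leq3p_s^m.
\end{align}
For $k\geq0$, let $\hat f$ be the first received measurement of $f_k$, with $\hat f=0$ if there is none. The controller sends $\tilde c_{k+im,i}=\hat f$ if this measurement is available and no earlier attempt carrying it has been judged successful. In all other cases, including $k<0$, it sends zero. Then $e_k$ equals the small measurement error $f_k-\hat f$ unless
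\begin{enumerate}
\item all $m$ measurements of $f_k$ are lost, which has probability $p_s^m$,
\item the first attempt is skipped or lost and all later ones are lost, which has probability at most $(p+p_s)p^{n_a-1}\leq2p_s^m$, or
\item an attempt carrying $\hat f$ is misjudged.
\end{enumerate}
In every case, $e_k^2\leq(|f_k|+n_a|\hat f|)^2$. Given all losses, this bound has expectation at most $6n_a^2$. It is also determined before any attempt carrying $\hat f$ is sent, so \eqref{eq_dec} applies to the third case. If the variance of the measurement error is at most $p_s^m$, then
\begin{align*}
\E e_k^2\leq p_s^m+6n_a^2(3+3n_a)p_s^m\leq30n_a^3p_s^m=\tau/F.
\end{align*}

$(b)$ Let $c_\Sigma=\sum_{i<n_w}c_{k+im,i}$. All later attempts are lost with probability $p^{n_a-n_w}$, independently of $(f_k,c_\Sigma)$. Hence $\E e_k^2\geq p^{n_a-n_w}\E(f_k-c_\Sigma)^2$. Markov's inequality and \eqref{eq_adm} give
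\begin{align}\label{eq_m1}
\Pb[|c_\Sigma|<\tau]\leq\Pb[|f_k|\leq2\tau]+\Pb[|f_k-c_\Sigma|\geq\tau]\leq2\tau+\tau F\,\E e_k^2.
\end{align}
For $i<n_w$ and $t=k+im$, let $\mathcal E_i$ be the event that $t$ is weak and $|\tilde c_{t,i}|\geq\tau/n_w$. On $\mathcal E_i$, select the first form with $|\psi(\tilde z_t)|\leq1/r$. With conditional probability $p_s^{m-r}$, all measurements $y_{t+l,l}$ belonging to the other forms are lost. Let $Y$ collect the remaining $r$ values $y_{t+l,l}$.

On this event, fix all random variables except $\nu_t$ and the $r$ measurement noises in $Y$. The packet $\tilde u_t$ is then fixed. The input $u_t$ enters no received measurement outside $Y$. By induction over time, all later packets and applied inputs are functions of $Y$, and these functions are the same for $\nu_t=0$ and $\nu_t=1$. Thus $e_k=\phi(Y)-\nu_t\tilde c_{t,i}$ for one function $\phi$.

The vector $Y$ has unit covariance, and its two possible means have distance at most $\sqrt r/r\leq1$. Lemma~\ref{le_two}, $G(\frac12)>\frac14$ and \eqref{eq_adm} yield
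\begin{align}\label{eq_m2}
F\,\E e_k^2\geq\frac F4\min(p,q)\,p_s^{m-r}\frac{\tau^2}{n_w^2}\Pb[\mathcal E_i]\geq\frac{n_w}{\tau}\Pb[\mathcal E_i].
\end{align}
If all $n_w$ time steps are weak and $|c_\Sigma|\geq\tau$, some $\mathcal E_i$ occurs. Therefore, \eqref{eq_m1} and \eqref{eq_m2} imply \eqref{eq_module}.
\end{proof}

\subsection{Average Cost}
For every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ of a graph with $n$ vertices within $n^{1-\delta}$ \cite{Zuck}. The case $\chi\leq2$ can be recognized in polynomial time, so let $\chi\geq3$.

Use the module with $z\in\mathbb R^n$, one form $z^{(a)}-z^{(b)}$ for each edge $\{a,b\}$, $\tau=1/(4n^2)$ and the parameters from Lemma~\ref{le_par}$(a)$. Add the input cost $|z_k|^2$. This instance has $\bar x=0$ and can be constructed in polynomial time.

\begin{lemma}[Cost and Chromatic Number]\label{le_chi}
There are constants $C_1,C_2>0$, depending only on $p$ and $p_s$, such that
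\begin{align*}
C_1\chi^2/\log^3n\leq J_{\rm av}^*\leq C_2\,n\chi^2\log n.
\end{align*}
\end{lemma}
\begin{proof}
Take a proper coloring with colors $1,\dots,\chi$, and always send $K$ times the vector of colors as $\tilde z_k$. Lemma~\ref{le_module}$(a)$ gives $J_{\rm av}^0\leq nK^2\chi^2+\tau$.

Now consider any controller. If $t$ is not weak, $a\mapsto\lfloor r\tilde z_t^{(a)}\rfloor$ is a proper coloring with at most $2r|\tilde z_t|+2$ colors. Hence $|\tilde z_t|\geq(\chi-2)/(2r)$. Set $\Gamma=q(\chi-2)^2/(4r^2n_w)\leq n^2$. Since $\E|z_t|^2=q\,\E|\tilde z_t|^2$, \eqref{eq_module} gives
\begin{align*}
\frac1{n_w}\sum_{i<n_w}\E|z_{k+im}|^2\geq\Gamma\big(1-2\tau-2\tau F\,\E e_k^2\big)\geq\frac\Gamma2-F\,\E e_k^2.
\end{align*}
Averaging over $k$ yields $J_{\rm av}^0\geq\Gamma/2$. Both claims follow from \eqref{eq_reg} with $\theta=q/(32r^2n_w)$.
\end{proof}

An approximation of $J_{\rm av}^*$ within $n^{1/2}$ therefore determines $\chi$ within $O(n^{3/4}\log^2n)$. Since $|\Inst|$ is polynomial in $n$, property a) holds.

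\subsection{Discounted Cost}\label{sec_disc}
\subsubsection{A Game against Chance}
Let $\varphi(X',X)$ be a conjunction of at most $s$ clauses with at most three literals each, where $X',X\in\{0,1\}^s$. Set $X_{-1}=0$. In round $k\geq0$, a fair random bit is shown to a player. The player must then choose $X_k$ such that its first component equals this bit and $\varphi(X_{k-1},X_k)$ holds. Otherwise, the player loses.

The game is \emph{winnable} if some strategy never loses for any bit sequence. It is \emph{$N_0$-losing} if every strategy loses within $N_0$ rounds with probability at least $2^{-s}$.

\begin{lemma}[Hard Games]\label{le_game}
Distinguishing winnable from $N_0$-losing games is EXPTIME-hard for $N_0=2^s$ and PSPACE-hard for $N_0=s$.
\end{lemma}
\begin{proof}
By \cite{GKR}, every language in P has a public-coin interactive proof with perfect completeness and soundness error $\frac12$ whose verifier uses polynomial time and logarithmic space. Apply this to the exponentially padded version of a language in EXPTIME. The padding need not be stored, since the position of the input head can be kept in binary. This gives a verifier with polynomial space and exponential time.

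Let one round be one step of this verifier. The vector $X_k$ contains the random bit, a message bit of the prover and the verifier configuration, with the initial configuration encoded by zero. Accepting configurations repeat, and rejecting configurations have no successor. The transition relation has a circuit of polynomial size. Including its gate values in $X_k$ turns it into clauses. Enlarge $s$ until $2^s$ exceeds the running time. Completeness and soundness give the first claim.

For the second claim, take a quantified Boolean formula with a 3-CNF matrix; deciding its truth is PSPACE-complete \cite{SM}. Store a counter and a partial assignment in $X_k$, and assign one variable per round, using the random bit for universal variables. Then check the matrix. If the formula is false, the random bits follow a refuting strategy with probability at least $2^{-s}$.
\end{proof}

\subsubsection{Plant}
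In the following, $s$ is sufficiently large. Set
\begin{align*}
L=8s,\qquad K=L,\qquad \tau=\theta=4^{-L},\qquad p=p_s=2^{-10L}.
\end{align*}
Let $g_k$ be a standard Gaussian white noise that is measured accurately at time step $k$. Let $\ell_i(X_{k-1},X_k,g_k)$ be the tests for the variables $X_k\in\mathbb R^s$, for the pair formed by the first of them and $g_k$, and for the clauses of $\varphi$.

The probing input is $z_k=(o_k,X_k,\zeta_k)$, with a scalar $o_k$ and one component $\zeta_{k,i}$ per test. At time step $k+1$, the additional cost
\begin{align}
\Psi_k=\sum\nolimits_i\big(\zeta_{k,i}-\ell_i(X_{k-1},X_k,g_k)\big)^2+4^{1-L}|X_k|^2+(128K)^2(o_k-1)^2
\end{align}
is charged. The forms of the module are
\begin{align*}
32K(\zeta_i-b\,o)\qquad\text{for all $i$ and all }b\in\mathcal B'\cap\tfrac1{128K}\mathbb Z.
\end{align*}
Their number $h$ is polynomial in $s$. Hence Lemma~\ref{le_par}$(b)$ applies, and $K^2\geq16\ln(m/p_s)$.

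Set $N=N_0+n_am$ and $\beta=1-1/(2N)$, so that $\beta^k\geq\frac12$ for $k\leq N$ and $\sum_k\beta^k=2N$. Below, $J$ stands for either $J_N$ or $J_\beta$.

The constants in $\Psi_k$ are supplied by one unmeasured state with ideal value $1$. In the actual plant, it is given the eigenvalue $1-\varepsilon$, so that $A$ is asymptotically stable. Its deviation from $1$ is included in $\xi_k$. This deviation has second moment at most $\varepsilon^2(k+1)^2$, so \eqref{eq_reg} remains valid for both costs.

\begin{lemma}[Cost Gap]\label{le_gap}
If the game is winnable, $J^*\leq2^{-14s}$. If it is $N_0$-losing, $J^*\geq2^{-2s}$.
\end{lemma}
\begin{proof}
Suppose that the game is winnable. Let $\hat g_k$ be the measurement of $g_k$, or zero if it is lost. The controller plays a winning strategy against the bits $1[\hat g_k\geq0]$, ignoring control losses. It sends the resulting $\tilde X_k$, together with $\tilde o_k=1$ and $\tilde\zeta_{k,i}=\ell_i(\tilde X_{k-1},\tilde X_k,\hat g_k)$.

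By Lemma~\ref{le_tests}$(a)$, $\tilde\zeta_{k,i}\in\mathcal Z$. All forms thus have modulus at least $K$, and the module costs at most $\tau$ per time step. If $\nu_{k-1}=\nu_k=\gamma_k=1$, then $\Psi_k$ consists of $4^{1-L}|X_k|^2$ and the negligible errors $4^l(\hat g_k-g_k)^2$. The opposite event has probability at most $3p$, and the conditional expectation of $\Psi_k$ on it is at most $\poly(s)4^L$. Hence $J^0\leq2N\poly(s)4^{-L}$, and \eqref{eq_reg} gives the first claim.

Now consider any controller, and suppose that $\Psi_k<2^{-10}$ and that $k$ is not weak. Then $|o_k-1|<1/(128K)$. In particular, the packet has arrived and $z_k=\tilde z_k$. If some $\zeta_{k,i}$ were in $\mathcal B'$, the nearest grid point $b$ would give $32K|\zeta_{k,i}-b\,o_k|\leq\frac12=1/r$, and $k$ would be weak. Since $|\zeta_{k,i}-\ell_i|<\frac1{32}$, no test lies in $\mathcal B$. Moreover, $|X_k|\leq2^{L-1}$.

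The rounded applied inputs $\bar X_k$ define a randomized strategy against the fair bits $1[g_k\geq0]$. By Lemma~\ref{le_tests}$(b)$, it survives $N_0$ rounds if the conditions above hold and $g_k$ is regular for all $k<N_0$. For an $N_0$-losing game, Markov's inequality and \eqref{eq_module} with $n_w=1$ therefore give
\begin{align*}
2^{-s}\leq\sum_{k<N_0}\big(2^{10}\E\Psi_k+2\tau F\,\E e_k^2+2\tau+2^{1-L}\big)\leq2^{11}J^0+2^{-s-1}.
\end{align*}
Thus $J^0\geq2^{-s-12}$, and \eqref{eq_reg} gives the second claim.
\end{proof}

The discounted instance has size polynomial in $s$ for $N_0=2^s$, and the finite-horizon instance has size polynomial in $s$ for $N_0=s$. Lemmas~\ref{le_game} and~\ref{le_gap} prove the hardness claims in b) and c)$(i)$. The time hierarchy theorem gives $\mathrm P\neq\mathrm{EXPTIME}$, which completes b).

\subsection{Bounded Loss Bursts}\label{sec_M}
In network (M), no measurement is lost. Moreover, a value repeated in $\overline d+1$ consecutive packets is applied with certainty. The construction therefore uses a different uncertainty: the arrival time of the \emph{first} packet.

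\subsubsection{Plant}
Take a quantified 3-CNF formula with $s$ variables and at most $s$ clauses, where $s$ is sufficiently large. Set $L=8s$ and $\theta=4^{-L}$. Number the variables $1,\dots,s$ in the order of quantification, and pair each universal variable $i$ with a standard Gaussian coin $g_i$. Denote the tests by $\ell_{s+1},\dots,\ell_n$.

Let $\lambda$ be the least integer with $p^\lambda\leq16^{-L}$, and set
\begin{align*}
t_j=\lambda j,\qquad \overline d=\lambda n+1,\qquad N=3\overline d+1,\qquad M=\lceil4^L/q\rceil,\qquad \pi_0=\frac{p^{\overline d}q^2}{\overline d+1}.
\end{align*}
The plant has $2n$ inputs. For $j\in[1,n]$, write $a_j=u_{t_j,j}$ and $c_j=u_{3\overline d,\,n+j}$. One accurate output shows $g_i$ at time step $t_{i-1}+1$ and is zero otherwise. The other outputs are
\begin{align}
y_{k,i}=u_{k-\overline d,\,i}+M\eta_{k,i}+v_{k,i},\qquad v_{k,i}\sim\mathcal N(0,\sigma^2),\quad i\in[1,n].
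\end{align}
Here, $\eta_{k,i}$ is an independent standard Gaussian variable if $k=t_j+\overline d$ for some $j\neq i$, and zero otherwise. It hides the components of $u_{t_j}$ other than $a_j$. The coins, the variables $\eta_{k,i}$ and the constant $1$ are the initial contents of separate delay lines.

Set $R_0=16^{-L}I$. The constant matrix $Q_0$ reads those positions of the delay lines that hold $a_j$, $c_j$, the coins and the constant at time step $N$, such that
\begin{align}
(x_N^0)^TQ_0x_N^0=\sum_{j>s}\big(a_j-\ell_j(a_1,\dots,a_s,g)\big)^2+4^{1-L}\sum_{j\leq s}a_j^2+F\sum_{j=1}^n(a_j-c_j)^2.
\end{align}
In this section, $F$ is an integer between $F_0=3\cdot2^{10}\pi_0^{-1}e^{0.121/\sigma^2}$ and $2F_0$. The integer $1/\sigma\geq300$ is chosen such that
\begin{align}\label{eq_sigma}
2Fe^{-0.124/\sigma^2}\leq16^{-L}.
\end{align}
A value of $1/\sigma$ polynomial in $s$ suffices, so the instance can be constructed in polynomial time.

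\subsubsection{Cost Gap}
\begin{lemma}[True Formulas]\label{le_true}
If the formula is true, $J_N^*\leq2^{-14s}$.
\end{lemma}
\begin{proof}
Let $\hat g_i$ be the measured coins. Set $\zeta_i=1[\hat g_i\geq0]$ for universal variables, and choose the existential $\zeta_i$ by a winning strategy. For $j>s$, set $\zeta_j=\ell_j(\zeta_1,\dots,\zeta_s,\hat g)$. Every $\zeta_j$ lies in $\mathcal Z$, is known at time step $t_{j-1}+1$ and satisfies $\E\zeta_j^2=O(4^L)$.

All packets sent from $t_{j-1}+1$ to $t_j$ prescribe $\zeta_j$ for input $j$ at time step $t_j$. Earlier packets prescribe zero. Thus $a_j\in\{0,\zeta_j\}$, and $a_j\neq\zeta_j$ requires $\lambda$ consecutive losses. This has probability at most $16^{-L}$, independently of the noise.

By time step $2\overline d$, the controller has received $y_{t_j+\overline d,j}$ and rounds it to the nearer of $0$ and $\zeta_j$. All packets from $2\overline d$ to $3\overline d$ prescribe the result for $c_j$, so it is applied with certainty. All other packet entries are zero.

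An error $c_j\neq a_j$ requires a measurement error of modulus at least $\frac12$. This error is Gaussian and independent of $\zeta_j$. For small $\varepsilon$, its variance is at most $\frac{125}{124}\sigma^2$. By \eqref{eq_tail} and \eqref{eq_sigma}, $F\,\E(a_j-c_j)^2\leq16^{-L}\E\zeta_j^2$.

If all $a_j=\zeta_j$, the terms $(a_j-\ell_j)^2$ contain only the negligible coin errors. Otherwise, the conditional expectation of their sum is $O(n4^L)$. Each input is used at one time step only, so the ideal state cost vanishes for $k\neq N$. Altogether, $J^0=O(n^24^{-L})$, and \eqref{eq_reg} gives the claim.
\end{proof}

\begin{lemma}[Cost of Failed Tests]\label{le_fail}
Let $\mathcal F$ be the event that $\ell_j(a_1,\dots,a_s,g)\in\mathcal B$ for some $j>s$ or $|a_j|>2^{L-1}$ for some $j\leq s$. Every controller satisfies $J^0\geq q2^{-10}\Pb[\mathcal F]$.
\end{lemma}
\begin{proof}
Fix $j>s$, write $t=t_j$ and $\tilde u=\tilde u_t^{(0)}$, and let $z$ be component $j$ of $\tilde u$. Since $t<\overline d$, no input has reached the outputs when $\tilde u$ is chosen. Hence $\tilde u$ is a function of the noise alone. Consider the two events
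\begin{align*}
\mathcal H_0&:\ D_k=k+1\ \ \forall k\leq t,\quad D_{t+1}=0,\\
\mathcal H_1&:\ D_k=k+1\ \ \forall k<t,\quad D_t=D_{t+1}=0.
\end{align*}
Each has probability at least $\pi_0$. In both, $u_k=0$ for $k<t$, and $(D_k)_{k>t}$ has the same conditional law. They give $u_t=0$ and $u_t=\tilde u$, respectively.

Let $Y=(y_{t+\overline d,i})_{1\leq i\leq n}$. Fix $(D_k)_{k>t}$ and all noise except the variables $v$ and $\eta$ in $Y$. The input $u_t$ enters only the measurement $Y$. By induction over time, $c_j$ is the same function of $Y$ under $\mathcal H_0$ and $\mathcal H_1$, whereas $a_j$ equals $0$ and $z$, respectively.

If $z\in\mathcal B'$ and $|\tilde u|\leq M$, the normalized distance of the two means of $Y$ is at most $\frac{31}{32\sigma}+1$. Since $\frac{31}{64\sigma}+\frac32\leq\frac{0.49}\sigma$, Lemma~\ref{le_two} and \eqref{eq_tail} give
\begin{align*}
F\,\E(a_j-c_j)^2\geq\tfrac13F\pi_02^{-10}e^{-0.121/\sigma^2}\,\Pb[z\in\mathcal B',|\tilde u|\leq M]\geq\Pb[z\in\mathcal B',|\tilde u|\leq M].
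\end{align*}
Given all noise and $(D_k)_{k<t}$, both $\tilde u$ and $\ell_j$ are fixed, and $D_t=0$ has probability at least $q$. Therefore,
\begin{align*}
16^{-L}\E|u_t|^2\geq\Pb[|\tilde u|>M],\qquad \E(a_j-\ell_j)^2\geq q2^{-10}\Pb[\ell_j\in\mathcal B,\ z\notin\mathcal B'].
\end{align*}
These three cost terms sum to at least $q2^{-10}\Pb[\ell_j\in\mathcal B]$, and they are distinct for distinct $j$. For $j\leq s$, $4^{1-L}\E a_j^2\geq\Pb[|a_j|>2^{L-1}]$. Summing over $j$ completes the proof.
\end{proof}

Let $\mathcal F'$ be the union of $\mathcal F$ and the event that some coin is irregular. Lemma~\ref{le_fail} and \eqref{eq_reg} show, for large $s$, that
\begin{align}\label{eq_imp}
J_N<2^{-2s}\quad\Rightarrow\quad\Pb[\mathcal F']<2^{-s}.
\end{align}
Suppose that the formula is false, and fix a refuting strategy for the universal variables. The coin $g_i$ is independent of the earlier coins and of $a_1,\dots,a_{i-1}$. With probability at least $2^{-s}$, all bits $1[g_i\geq0]$ thus agree with the replies of this strategy to the rounded existential values. By Lemma~\ref{le_tests}$(b)$, $\mathcal F'$ then occurs. Hence $J_N^*\geq2^{-2s}$ by \eqref{eq_imp}. Together with Lemma~\ref{le_true}, this proves c)$(ii)$.

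\subsection{Controller Size}
Let $\Lambda$ be the characteristic function of a PSPACE-complete language. By the construction in \cite{SM}, the statement $b_{l+1}=\Lambda(b_1,\dots,b_l)$ is expressed by a quantified 3-CNF formula of size polynomial in $l$ with free variables $b_1,\dots,b_{l+1}$. Prefixing $\forall b_1\dots\forall b_l\,\exists b_{l+1}$ gives a true formula with $s=\poly(l)$ variables.

Consider its instance from Section~\ref{sec_M} and a circuit controller of polynomial size with $J_N\leq2^sJ_N^*$. By Lemma~\ref{le_true} and \eqref{eq_imp}, $\Pb[\mathcal F']<2^{-s}$.

Let $b=(1[g_i\geq0])_{i\leq l}$, and let $\mathcal W$ be the event $\bar a_{l+1}\neq\Lambda(b)$. On $\mathcal W$, the remaining formula is false. The later coins follow a refuting strategy with conditional probability at least $2^{l-s}$, and then $\mathcal F'$ occurs. Therefore, $\Pb[\mathcal W]<2^{-l}$.

The vector $b$ is uniform and independent of $|g_1|,\dots,|g_l|$, of all other noise and of the network. Hence these other variables can be fixed such that $\mathcal W$ occurs for less than a fraction $2^{-l}$ of all $b$, i.e.\ for none.

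After this choice, each quantized measurement up to time step $t_{l+1}$ is either constant or one of two strings selected by a single bit $b_i$. Moreover, $a_{l+1}$ is zero or a fixed component of a fixed packet. Wiring these strings into the controller and comparing that component with $\frac12$ gives a circuit of polynomial size for $\Lambda$ on inputs of length $l$. Since $2^{|\Inst|^c}\leq2^s$ for small $c$, property d) holds.

\subsubsection*{Remarks}
The gaps are caused by the missing acknowledgments. With immediate acknowledgments, the module costs at most $\tau$ per time step without any probing, and $c_j=a_j$ can be achieved exactly in Section~\ref{sec_M}. The inputs can then follow the tests through $\mathcal B$, so the cost is small for every graph, game and formula.

Properties c) and d) are unchanged if acknowledgments arrive with a delay larger than $N$.

The cost in \cite{PSH} is an undiscounted infinite sum. The bounds of Section~\ref{sec_M} also hold for this cost if $W=0$ is allowed. The lower bound only gains nonnegative terms, and under the controller from Lemma~\ref{le_true}, the state is zero after polynomially many time steps.

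\section{Example}
The basic effect is visible for a single packet. A value $z$ is sent and lost with probability $\frac12$, and $y=\nu z+v$ is measured with $v\sim\mathcal N(0,\sigma^2)$. A later, reliable input $c(y)$ has to match the applied value, at the cost $P(z)=\min_cF\,\E(\nu z-c(y))^2$. Lemma~\ref{le_two} and rounding $y$ to the nearer of $0$ and $z$ give
\begin{align*}
\tfrac12Fz^2G\big(\tfrac{|z|}{2\sigma}\big)\leq P(z)\leq Fz^2G\big(\tfrac{|z|}{2\sigma}\big).
\end{align*}
For $F=10^4$ and $\sigma=0.1$, this yields $P(0)=0$, $P(0.2)>31$ and $P(1)<0.003$. Sending nothing and sending a clearly visible value are both cheap, while an intermediate value is expensive. The controller thus faces a discrete decision, although its input is unconstrained.

For $\sigma=0$, $P$ vanishes identically. This is the situation in \cite{PSH}, where an exact comparison reveals the effect of the applied input.

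\section{Conclusion and Further Work}
With timely acknowledgments, the optimal LQG controller for a lossy network consists of a Kalman filter and Riccati gains. Without them, even rough approximation of the optimal cost is intractable in the worst case under the conditions of Theorem~\ref{th_1}. Predicted input sequences and bounded loss bursts do not remove this obstacle. An efficient extension of \cite{PSH} to noisy output feedback can therefore guarantee near-optimality only under additional assumptions, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

The constructions indicate which assumptions might help. They use growing state and input dimensions, partial measurements and weights whose ratios are exponentially large, although of polynomial bit length. Theorem~\ref{th_1} makes no statement about a fixed dimension, well-conditioned weights, a fixed $\overline d$ or exact state measurements. It also does not concern stabilizability, since all constructed plants are stable. The exact complexity of the average and discounted problems remains open, as does the average cost with an ideal sensor channel.

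\appendix
\section{}\label{app}
This appendix proves property e). The symbols $\Omega,\Omega'$ denote computable positive numbers bounded by $2^{\poly(|\Inst|)}$, which may change from line to line. Since $J_N^*\geq\operatorname{tr}(Q\Sigma)\geq1/\Omega$, it suffices to reach an additive error $O(\theta)$ in space polynomial in $|\Inst|$ and $\log(1/\theta)$. Packet entries for time steps after $N$ are set to zero. Let $\omega$ and $\gamma$ be the realizations of the control channel and the sensor channel up to $N$.

\subsubsection*{Bounded Packets}
Let $H_k$ be the vector of all measurements received up to time step $k$ and all earlier packets. Given $\omega$ and $\gamma$, the past applied inputs are linear in $H_k$. Subtracting their response maps the received measurements to those of the uncontrolled plant. Since the plant is strictly causal, this map is a triangular translation. It is therefore bijective and preserves Lebesgue measure.

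It follows that $x_k$ is Gaussian given $\omega$ and $\mathcal I_k$, with a mean that is affine in $H_k$. Because $V\succ0$, its coefficients and its covariance are bounded by $\Omega$. Sending only zero packets from time step $k$ on thus has a conditional remaining cost of at most $\Omega(1+|H_k|^2)$.

On the other hand, each relevant entry of $\tilde u_k$ is applied with conditional probability at least $q$ in network (B) and at least $qp^{\overline d}/(\overline d+1)$ in network (M). Since $R\succ0$, sending $\tilde u_k$ has a conditional remaining cost of at least $|\tilde u_k|^2/\Omega$. For suitable $\Omega'$, switching to zero packets at the first time step with $|\tilde u_k|>\Omega'(1+|H_k|)$ does not increase the cost.

By induction, all signals of such a controller are bounded by $\Omega(1+|\mathbf n|)$, where $\mathbf n$ collects $x_0$ and all $w_k,v_k$ up to $N$. Now also switch to zero as soon as a packet component would exceed $U$ in modulus. This affects only realizations with $\Omega(1+|\mathbf n|)>U$. Since $\E|\mathbf n|^3\leq\Omega$, the cost changes by at most $\Omega/U$. Hence the packets can be restricted to a box with half-width $U=\Omega/\theta$.

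\subsubsection*{Discretization}
Let $y$ collect the received measurements and $\tilde u$ the packets. Let $\Gamma_{\omega,\gamma}\tilde u$ be the input-driven part of $y$, and let $f_\gamma$ be the Gaussian density of the uncontrolled part. The change of variables above gives
\begin{align*}
J_N&=\sum_\gamma\int h\big(\gamma,y,\tilde u(\gamma,y)\big)\,dy,\\
h(\gamma,y,\tilde u)&=\sum_\omega\Pb[\omega,\gamma]\,f_\gamma(y-\Gamma_{\omega,\gamma}\tilde u)\,c_{\omega,\gamma}(y,\tilde u).
\end{align*}
The conditional expected cost $c_{\omega,\gamma}$ is a nonnegative quadratic polynomial. Its coefficients follow from Gaussian conditioning and do not depend on the controller.

For packets in the box, all signals are bounded by $\Omega(U+|\mathbf n|)$. Restricting $y$ to a box with half-width $\Omega U^3/\theta$ therefore changes the cost by at most $\theta$, uniformly over these controllers. The function $h$ is continuous and the boxes are compact, so measurable minimizers exist. Backward induction shows that the optimum of the restricted problem is
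\begin{align}\label{eq_nested}
\sum_{\gamma_0}\int dy_0\,\min_{\tilde u_0}\ \cdots\ \sum_{\gamma_N}\int dy_N\,\min_{\tilde u_N}\ h(\gamma,y,\tilde u),
\end{align}
where the integral over $y_k$ is omitted if $\gamma_k=0$.

The volumes of the boxes and the Lipschitz constant of $h$ on them are bounded by $2^{\poly(|\Inst|,\log(1/\theta))}$. Replacing integrals and minima by sums and minima over a grid whose points have polynomially many bits thus changes \eqref{eq_nested} by at most $\theta$. Each value of $h$ can be computed to polynomially many bits in polynomial space by enumerating $\omega$. The expression has depth $O(N)$, so a depth-first evaluation needs polynomial space. This completes the proof for Theorem~\ref{th_1}.

\end{document}
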